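# A Counting Proof of the Tree Bound for the Asymmetric VPN Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Rothvoß and Sanità on the asymmetric Virtual Private Network (VPN) problem with non-decreasing concave costs: some tree solution costs at most $2\cdot OPT$, and a tree solution of expected cost at most $49.84\cdot OPT$ can be found in polynomial time. The original proof uses Kőnig's theorem and a probabilistic case analysis. We replace both by one count, which also lowers the factor $2$ to $2-1/k$, where $k\ge1$ is the smaller of the total sending and receiving thresholds. As in the original, the algorithm calls a known approximation algorithm for single sink buy-at-bulk. We also give a shorter proof that balanced VPN with linear costs and unit thresholds is **NP**-hard.

## 1 Introduction

In the asymmetric *Virtual Private Network* (VPN) problem, capacity must be reserved in an undirected network before the traffic is known. We are told only how much each vertex may send and receive in total. We have to fix a path from every sender to every receiver, and buy enough capacity to carry any traffic within these limits along the fixed paths. To model economies of scale, the price of an edge is a concave function of its capacity.

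Rothvoß and Sanità [1] showed that this problem reduces, at the loss of a factor $2$, to routing *known* demands to a single hub. This gives both a cheap tree solution and a constant factor approximation algorithm. Our aim is to derive their reduction directly from the definition of a feasible solution.

### 1.1 Related Work

The model goes back to Fingerhut et al. [2] and Gupta et al. [3]. For linear costs, Eisenbrand et al. [4] proved that trees are within a factor $2$ of the optimum on *balanced* instances, where the sending and receiving thresholds have the same sum.

The theorem of [1] removes both restrictions. Its proof splits terminals into unit copies, introduces an auxiliary VPN instance, and reroutes an optimal solution through a random sender and a random receiver. It then expresses the capacity of each edge as a matching number and takes a vertex cover of that size by Kőnig's theorem. Finally it bounds the expected new capacity according to whether the random pair meets the cover. The reduction in the journal version, by Grandoni, Rothvoß and Sanità [5], is also based on Kőnig's theorem.

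For the *symmetric* problem, Gupta et al. [3] bound the capacity of an edge from below by an average over hubs, using a fractional traffic matrix built for that edge. Grandoni et al. [6, Lemma 3] extend this argument. We borrow their strategy.

### 1.2 Our Contribution

We keep the single sink instances and the two-hub routes of [1], and change the analysis. We fix $k$ disjoint sender-receiver pairs, counting terminals with multiplicity, and use each pair once as the hubs. Each of the resulting $k$ routings pays for at most $k$ paths on a given edge. A terminal is an end of at most $k$ such paths in its own routing, and of at most one in every other routing. So all these paths together, scaled by $1/(2k-1)$, form a valid traffic matrix, and the original solution must have paid for it.

This argument needs no matching theory, duality or randomness, and no auxiliary VPN instance. It handles arbitrary integer thresholds without changing the graph. The factor $2-1/k$ that it yields is the best possible for this reduction.

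The bound on tree solutions is proved from scratch. The algorithm uses one outside result, the same buy-at-bulk subroutine as in [1], which concerns fixed demands only.

In Section 4 we also shorten the proof of the other theorem of [1], the **NP**-hardness of balanced VPN.

## 2 Description of the Problem

Throughout, $G=(V,E)$ is a connected undirected graph with edge costs $c\in\mathbb Q_+^E$. Paths are simple, whereas walks may repeat edges. Cost functions are assumed to be computable in polynomial time.

**(Concave/Linear) Virtual Private Network.** The input of CVPN comprises $G$, $c$, thresholds $b^+,b^-\in\mathbb N_0^V$, and a concave non-decreasing function $f:\mathbb Q_+\to\mathbb Q_+$. Call $v$ a *sender* if $b_v^+>0$, a *receiver* if $b^-_v>0$, and a *terminal* in either case. A non-negative traffic matrix $(D_{sr})$, indexed by senders and receivers, is *valid* if
$$\sum_r D_{sr}\le b_s^+\quad\text{for all } s,\qquad \sum_s D_{sr}\le b_r^-\quad\text{for all } r.$$
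A *solution* consists of an $s$-$r$ path $P_{sr}$ for each sender $s$ and receiver $r$, and capacities $x\in\mathbb Q_+^E$, such that
$$\sum_{(s,r):\,e\in P_{sr}}D_{sr}\le x_e\qquad\text{for every edge $e$ and every valid $D$.}\tag{1}$$
Its cost is $\sum_e c_ef(x_e)$, and $OPT$ denotes the minimum cost. In a *tree solution* the union of the paths is a tree. When $f(x)=x$ we write VPN for CVPN.

Put $k=\sum_v b_v^+$ and $n=\sum_v b_v^-$. The instance is *balanced* if $k=n$. Exchanging $b^+$ and $b^-$ gives an equivalent instance, and instances without traffic are trivial, so we assume $1\le k\le n$.

**Single Sink Buy-At-Bulk.** The input of SSBB comprises $G$, $c$, a root $h$, demands $d\in\mathbb N_0^V$, and a concave non-decreasing function $g:\mathbb Q_+\to\mathbb Q_+$. A *routing* assigns to each unit of demand a walk from its vertex to $h$. The *load* $\ell_e$ is the total number of times these walks traverse $e$. The goal is to minimize the cost $\sum_e c_eg(\ell_e)$. In a *tree routing* all walks are paths in one tree.

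We use the algorithm of Grandoni and Italiano [7], as adapted to concave functions by Fiorini et al. [8].

**Theorem A** ([7,8]). *There is a randomized polynomial time algorithm that returns, for any SSBB instance, a tree routing whose expected cost is at most $24.92$ times the optimum.*

**Steiner Tree.** Given $G$ and a set of vertices, the task is to find the minimum number of edges in a subtree of $G$ containing this set. This is **NP**-hard [9, Problem ND12].

## 3 Approximation Results

Fix a CVPN instance. For a sender $h$, let $\mathcal I(h)$ be the SSBB instance on $(G,c)$ with root $h$ and
$$d_v=b_v^++b_v^-,\qquad g(\ell)=f(\min\{\ell,k\}).$$
The function $g$ is concave and non-decreasing. The following is the algorithm of [1], in the version that tries every hub.

**Algorithm 1.**

1. For each sender $h$, apply Theorem A to $\mathcal I(h)$.
2. Let $T$ be the tree of the cheapest routing found, and let $\ell$ be its load vector.
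3. Output the sender-receiver paths of $T$, with capacities $\min\{\ell_e,k\}$.

The last step is justified by the following observation.

**Lemma 1.** *Step 3 turns any tree routing for $\mathcal I(h)$ into a CVPN tree solution of the same cost.*

*Proof.* For $e\in T$, let $A$ be the component of $T-e$ that does not contain $h$. Traffic through $e$ starts or ends in $A$, so it amounts to at most $\sum_{v\in A}(b_v^++b_v^-)=\ell_e$. It is also at most $k$, which bounds the total traffic. Hence (1) holds. The costs agree by the definition of $g$. ∎

We come to the main step. List the senders as $s_1,\dots,s_k$, with each $v$ occurring $b_v^+$ times. List the receivers as $r_1,\dots,r_n$, with each $v$ occurring $b_v^-$ times. These sequences are used only in the analysis.

**Lemma 2.** *If the CVPN instance has a solution of cost $\alpha$, then $\mathcal I(s_1),\dots,\mathcal I(s_k)$ have routings whose costs sum to at most $(2k-1)\alpha$.*

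*Proof.* Let $x$ be the capacity vector of the solution, and write $P_{ij}$ for its path between $s_i$ and $r_j$. We define the $i$-th routing, with root $s_i$, as follows. The unit at $r_j$ follows $P_{ij}$. The unit at $s_j$ follows $P_{ji}$ to $r_i$, and then $P_{ii}$. Record the paths used in the list
$$L_i:\qquad (i,1),\dots,(i,n),\quad (1,i),\dots,(k,i),\quad \underbrace{(i,i),\dots,(i,i)}_{k\text{ times}}.$$
The load $\ell^i_e$ of this routing is the number of entries $(p,q)$ of $L_i$ with $e\in P_{pq}$.

Fix an edge $e$, and in each list $L_i$ mark any $y_i:=\min\{\ell_e^i,k\}$ of these entries. Count the marked entries with a given first coordinate $j$. The list $L_j$ has at most $k$ marks altogether. Every other list $L_i$ has only one entry with first coordinate $j$, namely $(j,i)$. So the count is at most $k+(k-1)=2k-1$. The same bound holds for a given second coordinate $j$. (If $j>k$, there is no list $L_j$ and the count is at most $k$.)

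Now send $1/(2k-1)$ units from $s_p$ to $r_q$ for every marked entry $(p,q)$. Each sender index sends at most one unit and each receiver index receives at most one, so this traffic is valid. All of it crosses $e$, and (1) gives
$$\frac{y_1+\dots+y_k}{2k-1}\le x_e .$$
Apply the concavity of $f$ to the $2k-1$ numbers $y_1,\dots,y_k,0,\dots,0$. Since $f(0)\ge0$ and $f$ is non-decreasing,
$$\sum_{i=1}^k g(\ell^i_e)=\sum_{i=1}^k f(y_i)\le(2k-1)\,f\!\left(\frac{y_1+\dots+y_k}{2k-1}\right)\le(2k-1)f(x_e).$$
Multiply by $c_e$ and sum over all edges. ∎

These two lemmas suffice to analyze the algorithm. For the existence of a cheap tree we also need the known fact that SSBB has optimal tree routings (see [8]). We include a proof, by the standard device of linearizing a concave function.

**Lemma 3.** *From the loads of any SSBB routing one can compute, deterministically and in polynomial time, a tree routing of no greater cost.*

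*Proof.* Let $\ell$ be the given load vector and put $\lambda_e=g(\ell_e+1)-g(\ell_e)\ge0$. By concavity, $g(t)\le g(\ell_e)+\lambda_e(t-\ell_e)$ for all integers $t\ge0$. Route all demand on a shortest path tree to the root for the lengths $c_e\lambda_e$, and let $\ell'$ be the new load vector. No unit travels farther than before in these lengths, so
$$\sum_e c_e\big(g(\ell'_e)-g(\ell_e)\big)\le\sum_e c_e\lambda_e\ell'_e-\sum_e c_e\lambda_e\ell_e\le0 .\qquad∎$$

**Theorem 1.** *Every CVPN instance has a tree solution of cost at most $(2-\frac1k)\,OPT$. Algorithm 1 runs in polynomial time and returns a tree solution of expected cost at most $24.92\,(2-\frac1k)\,OPT\le49.84\cdot OPT$.*

*Proof.* By Lemma 2, some $\mathcal I(s_i)$ has a routing of cost at most $(2-\frac1k)\,OPT$. Lemmas 3 and 1 turn it into a tree solution of no greater cost. By Lemma 1, the output of Algorithm 1 costs no more than the routing it finds for $h=s_i$, so Theorem A gives the bound on the expected cost. The algorithm makes at most $|V|$ calls to the subroutine, all on the graph $G$. ∎

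The first statement is constructive as well.

**Corollary 1.** *A CVPN solution of cost $\alpha$ can be converted into a tree solution of cost at most $(2-\frac1k)\alpha$ by a deterministic polynomial time algorithm.*

*Proof.* The routing of Lemma 2 can be formed with any sender $s$ and receiver $r$ in place of $s_i$ and $r_i$. Its load vector is
$$\sum_{v:\,b_v^->0} b_v^-\chi(P_{sv})+\sum_{u:\,b_u^+>0} b_u^+\chi(P_{ur})+k\,\chi(P_{sr}),$$
where $\chi(P)$ is the incidence vector of $P$. Take the cheapest of these at most $|V|^2$ vectors, and apply Lemmas 3 and 1. ∎

In the same way, any $\rho$-approximation for SSBB can replace Theorem A and gives the ratio $(2-\frac1k)\rho$.

### 3.1 Linear Costs

If $f(x)=x$, then $g(\ell)=\min\{\ell,k\}$, so $\mathcal I(h)$ is a *single sink rent-or-buy* instance. As in [1], Step 1 may then use an algorithm for this special case.

Lemma 2 is tight even for linear costs. Consider a star with $k$ edges of cost $1$, where each leaf has $b^+=1$, the center has $b^-=k$, and all other thresholds are $0$. Then $OPT=k$. A routing for any $\mathcal I(h)$ pays $k$ on the edge at $h$ and at least $1$ on every other edge. Its cost is thus at least $2k-1=(2-\frac1k)\,OPT$. This example limits the reduction only: it gives no gap between tree solutions and general solutions.

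## 4 Hardness of Balanced VPN

As in [1], we reduce from Steiner Tree, and place one sender inside the given graph and all other senders together outside it. Apart from leaves, our construction adds only one vertex.

Let $G=(V,E)$ and distinct vertices $t_0,\dots,t_q$, with $q\ge2$, be a Steiner Tree instance with optimum $\tau$. Put $L=|V|>\tau$ and $m=2Lq$. Give the edges of $E$ cost $1$, and extend $G$ as follows.

- Add a vertex $z$, joined to each of $t_1,\dots,t_q$ by a *spoke* of cost $L$.
- Attach $2L$ receivers to each of $t_1,\dots,t_q$, as leaves with edges of cost $0$.
- Attach a set $U$ of $m-1$ senders to $z$ in the same way, and make $t_0$ a sender.

Senders have $(b^+,b^-)=(1,0)$ and receivers have $(b^+,b^-)=(0,1)$. There are $m$ of each, so the instance is balanced.

**Lemma 4.** *With linear costs, this instance has $OPT=mL+\tau$.*

*Proof.* Route from $U$ to the receivers at $t_i$ through the spoke $zt_i$, and route from $t_0$ along an optimal Steiner tree. Capacity $2L$ on each spoke and capacity $1$ on each tree edge and leaf edge suffice. This costs $mL+\tau$.

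Conversely, take any solution. Its cost is $LX+Y$, where $X$ is the total capacity of the spokes and $Y$ is that of $E$. Every matching of senders to receivers is a valid traffic matrix, and every path from $U$ to a receiver contains exactly one spoke. In particular $X\ge m-1$. There are three cases.

1. *The path from $t_0$ to some receiver visits $z$.* This path contains two spokes. Matching $U$ to the other receivers shows that $X\ge m+1$. So the cost is at least $(m+1)L$.

2. *Each sender in $U$ uses a single spoke for all its paths.* Pick $2L$ senders in $U$. Match those that use $zt_1$ to receivers at $t_2$, and the others to receivers at $t_1$. Each of these paths contains an edge of $E$, so $Y\ge2L$. Again the cost is at least $(m+1)L$.

3. *Neither of the above holds.* The paths from $t_0$ connect $t_0,\dots,t_q$ within $G$, so $Y\ge\tau$. Some $u\in U$ reaches two receivers $r,r'$ through different spokes $e,e'$. Match $U\setminus\{u\}$ to the other $m-2$ receivers, which puts $m-2$ units on the spokes. Either of $(u,r)$ and $(u,r')$ can be added to this matching, so both $e$ and $e'$ still have a spare unit of capacity. Hence $X\ge m$.

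Since $L>\tau$, the cost is at least $mL+\tau$ in every case. ∎

The construction has polynomial size and its optimum determines $\tau$. This proves the second theorem of [1].

**Theorem 2.** *Balanced VPN with linear costs is **NP**-hard, even if all thresholds are $0$ or $1$.*
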